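# Kernel Density Estimation for Spatial Processes: When Can Dependence Reduce the $L_1$ Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when spatial dependence can make a kernel density estimator more accurate than it is on independent data. The observations are $\mathbb R^d$-valued functions of an i.i.d. field on $\mathbb Z^N$, with the stability coefficients $v(k)$ of Hallin, Lu and Tran. The kernel is nonnegative, Lipschitz and compactly supported, and the marginal density is bounded with a moment of order $d+1$. Put $a^*=N\max\{2/d,\,6/(d+4)\}$. If $v(k)=o(k^{-a^*})$, or if a slightly stronger summability condition holds when $d=2$, then the expected $L_1$ error is asymptotically at least the i.i.d. error, with constant one and uniformly in the bandwidth. Neither mixing nor joint densities are required. The exponent is sharp. For a centered kernel, any $a<a^*$ and any compactly supported $C^2$ density, we construct a field with $v(k)=O(k^{-a})$ on which the estimator beats the i.i.d. rate by a power of the sample size.

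*AMS subject classifications.* Primary 62G07, 62G20; Secondary 60G60, 60E15.

*Key words and phrases.* Convex order, kernel density estimator, $L_1$ lower bound, near-epoch dependence, random field.

## 1 Introduction

Work on density estimation for spatial data usually treats dependence as a loss to be bounded. Yet dependence can also spread the observations more evenly than chance does. Our aim is to find out how far the dependence must reach before a kernel estimator can profit from it.

Let $\{e_i,\ i\in\mathbb Z^N\}$ be i.i.d., and consider the $\mathbb R^d$-valued field

$$X_j=g(e_{j-i},\ i\in\mathbb Z^N),\qquad j\in\mathbb Z^N, \tag{1.1}$$

where $g$ is measurable and $X_0$ is square integrable with density $f$. The field is observed on $\mathcal I=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\hat n=n_1\cdots n_N$ sites. By $\mathbf n\to\infty$ we mean that all $n_k$ diverge while their ratios stay below a fixed constant. For a kernel $K$ and a bandwidth $b>0$, set

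$$f_{\mathbf n}(x)=\frac1{\hat nb^d}\sum_{j\in\mathcal I}K\Big(\frac{x-X_j}b\Big),\qquad J_{\mathbf n}(b)=\int|f_{\mathbf n}-f|.$$

Let $f^*_{\mathbf n}$ and $J^*_{\mathbf n}(b)$ be the same quantities for $\hat n$ *independent* observations with density $f$. The letters $c$ and $C$ denote positive constants that may change from line to line.

For independent data, Devroye (1983) characterized $L_1$ consistency. Devroye and Penrod (1984) showed that the accuracy of the estimator is limited for every density: if $d=1$ and $K$ is a bounded, even, compactly supported density, then

$$\liminf\ \hat n^{2/5}\inf_{b>0}\mathrm EJ^*_{\mathbf n}(b)\ge0.86 . \tag{1.2}$$

See also Devroye and Györfi (1985, Chapter 5). In dimension $d$ the corresponding rate is $\hat n^{-2/(d+4)}$ (Holmström and Klemelä 1992).

For dependent data, $L_1$ consistency was proved by Carbon, Hallin and Tran (1996) under mixing. Hallin, Lu and Tran (2004) proved it for the fields (1.1), using stability coefficients $v(k)$ that measure how much $X_0$ depends on innovations farther away than $k$. Upper bounds on rates are given by El Machkouri (2014) and Dedecker and Merlevède (2017). The central limit theorems of Tran (1990), Hallin, Lu and Tran (2001) and El Machkouri (2014) have the i.i.d. variance, and so exclude a pointwise gain. They rely, however, on regularity of joint densities or of the innovation law, which stability does not provide.

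In the other direction, Ben Abdellah, L'Ecuyer, Owen and Puchhammer (2021) showed that stratified and quasi-Monte Carlo samples can improve the rate of a kernel estimator. Those samples are designed globally, for a given sample size. To our knowledge, it has not been asked whether one stationary field with decaying stability coefficients can do the same.

We show that the answer changes when $v(k)$ decays like $k^{-a^*}$, where

$$a^*=N\max\Big\{\frac2d,\frac6{d+4}\Big\}=\begin{cases}2N,&d=1,\\ 6N/(d+4),&d\ge2.\end{cases} \tag{1.3}$$

Under the kernel and density assumptions of Section 2, independence is asymptotically the best case above this exponent. Below it, for centered kernels and compactly supported $C^2$ densities, dependence can improve the rate.

Here is a heuristic for (1.3). In a region of $V$ sites, a cell of diameter $b$ receives about $Vb^d$ observations, with relative fluctuation $(Vb^d)^{-1/2}$. Removing this fluctuation takes a mean squared displacement of order $b^{2-d}/V$, while stability allows $V^{-a/N}$. The available volumes are $b^{-d}\le V\le\hat n$, with $b\asymp\hat n^{-1/(d+4)}$. The two ends of this range give the two terms in (1.3).

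Section 2 states the results, and Section 3 specializes the lower bound to linear fields. Sections 4 and 5 contain the lemmas for the lower bound. They use a swapping argument from the theory of positive dependence (Denuit, Dhaene and Ribas 2001) and Stein's method for local dependence (Chen and Shao 2004). The main new device is a declustered copy of the estimator, which serves as a test statistic. Section 6 constructs the improving fields by localizing the bisection transport of Ajtai, Komlós and Tusnády (1984). Their variance is analyzed as Owen (1997) did for scrambled nets. Section 7 completes the proofs.

## 2 Assumptions and main results

Distances between sites are taken in the maximum norm. Let $B_j(k)=\{i:|i-j|\le k\}$ and $\mathcal F_j^k=\sigma(e_i,\ i\in B_j(k))$, and define

$$X_j^{(k)}=\mathrm E[X_j\mid\mathcal F_j^k],\qquad v(k)=\mathrm E\|X_0-X_0^{(k)}\|^2 .$$

The *stability coefficients* $v(k)$ decrease to zero.

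**Assumption 2.1** The kernel $K$ is a Lipschitz probability density vanishing outside the unit ball.

**Assumption 2.2** The density $f$ is bounded, and $\mathrm E\|X_0\|^{d+1}<\infty$.

**Assumption 2.3** If $d\ne2$, then $v(k)=o(k^{-a^*})$. If $d=2$, then $\sum_kk^{N/2-1}v(k)^{1/2}<\infty$.

For $d=2$ we have $a^*=N$, and Assumption 2.3 holds as soon as $v(k)=O(k^{-N}(\log k)^{-2-\varepsilon})$ for some $\varepsilon>0$.

**Theorem 2.1** *Under Assumptions 2.1–2.3,*

$$\liminf_{\mathbf n\to\infty}\ \inf_{b>0}\ \frac{\mathrm EJ_{\mathbf n}(b)}{\mathrm EJ^*_{\mathbf n}(b)}\ \ge\ 1, \tag{2.1}$$

*and $\liminf\hat n^{2/(d+4)}\inf_b\mathrm EJ_{\mathbf n}(b)>0$.*

In particular, when $d=1$ and $K$ is even, the bound (1.2) holds for all these fields with the same constant. Nothing is assumed about the law of $(X_0,X_j)$: it may be singular, and ties may have positive probability. The proof does not use the shape of $\mathcal I$.

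**Theorem 2.2** *Let $K$ satisfy Assumption 2.1 and $\int zK(z)\,dz=0$. Let $f$ be any $C^2$ density with compact support, and let $\varepsilon>0$. There exist fields (1.1) with marginal density $f$ and with the following properties.*

*(i) For any given $0<a<a^*$: $v(k)=O(k^{-a})$, and $\inf_b\mathrm EJ_{\mathbf n}(b)=O(\hat n^{-2/(d+4)-\delta})$ for some $\delta>0$.*

*(ii) $v(k)=O(k^{-a^*})$, and $\limsup\hat n^{2/(d+4)}\inf_b\mathrm EJ_{\mathbf n}(b)\le\varepsilon$.*

*(iii) If $d=2$: $v(k)=O(k^{-N}/\log k)$, and $\liminf\hat n^{2/(d+4)}\inf_b\mathrm EJ_{\mathbf n}(b)\le\varepsilon$.*

Hallin, Lu and Tran (2004) work under the condition $v(k)=o(k^{-a})$. In that scale, the two theorems give a complete answer.

**Corollary 2.3** *Let $K$ and $f$ be as in Theorem 2.2, and let $a>0$. Then (2.1) holds for every field (1.1) with density $f$ and $v(k)=o(k^{-a})$ if and only if $a\ge a^*$ when $d\neq2$, and if and only if $a>a^*$ when $d=2$.*

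We do not determine the best $\delta$ in (i), nor the critical power of the logarithm when $d=2$. Kernels with negative values are not covered.

## 3 Linear random fields

Let $X_j=\sum_iA_ie_{j-i}$, where the $A_i$ are matrices and the innovations are centered with covariance $\sigma^2I$. Then $v(k)=\sigma^2\sum_{|i|>k}\|A_i\|^2$, in the Frobenius norm. If $\|A_i\|=O(|i|^{-p})$ with $p>N/2$, this is $O(k^{N-2p})$, which proves the following.

**Corollary 3.1** *Suppose that Assumptions 2.1 and 2.2 hold, and that $\|A_i\|=O(|i|^{-p})$ for some $p>(N+a^*)/2$. Then the conclusions of Theorem 2.1 hold.*

For $d=1$ the condition is $p>3N/2$, and the innovations may be discrete. One example is the nonmixing autoregression $X_t=X_{t-1}/2+e_t$ with fair signs $e_t$ (Andrews 1984), whose marginal law is uniform and whose pairs have no density.

The corollary also covers filters with $\sum_iA_i=0$. There, negative correlation makes the variance of the sample mean $o(1/\hat n)$, but the kernel estimator gains nothing. Estimators built on the linear structure are a different matter (Schick and Wefelmeyer 2007).

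## 4 Preliminaries and lemmas

Assumptions 2.1 and 2.2 are in force in this section and the next. Put

$$s=(\hat nb^d)^{1/2},\qquad \xi_j(x)=K((x-X_j)/b).$$

Then $f_{\mathbf n}=s^{-2}\sum_{j\in\mathcal I}\xi_j$, with $0\le\xi_j\le C$ and $\mathrm E\xi_j\le Cb^d$ uniformly in $x$. We often omit the arguments $x$ and $b$.

**Lemma 4.1** *Let $b_1=\min(b,1)$.*

*(a) $\int|\mathrm Ef_{\mathbf n}-f|\ge cb_1^2$.*

*(b) $\mathrm E\int|f^*_{\mathbf n}-\mathrm Ef_{\mathbf n}|\le C(\hat nb_1^d)^{-1/2}$.*

*(c) If $b\le1$ and $u>0$, then*

$$\mathrm EJ_{\mathbf n}-\mathrm EJ^*_{\mathbf n}\ge\int_{\|x\|\le u}\big(\mathrm E|f_{\mathbf n}-f|-\mathrm E|f^*_{\mathbf n}-f|\big)\,dx-Cu^{-1/2}s^{-1}.$$

**Proof.** Fix $t\ne0$ at which the Fourier transform $\hat f$ does not vanish. The integral in (a) is at least

$$|\hat f(t)|\int(1-\cos(b\,t\cdot z))K(z)\,dz\ge cb_1^2 .$$

For $b\le1$, the Cauchy–Schwarz inequality with weight $(1+\|x\|)^{d+1}$ gives

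$$\int_{\|x\|>u}(\operatorname{Var}f^*_{\mathbf n})^{1/2}dx\le Cs^{-1}(1+u)^{-1/2}\big(1+\mathrm E\|X_0\|^{d+1}\big)^{1/2},$$

where $C$ does not depend on $f$. Taking $u=0$ proves (b) for $b\le1$. For $b>1$, apply the same bound to $X_j/b$ with bandwidth one. Part (c) follows because, by Jensen's inequality,

$$\mathrm E|f_{\mathbf n}-f|\ge|\mathrm Ef_{\mathbf n}-f|\ge\mathrm E|f^*_{\mathbf n}-f|-(\operatorname{Var}f^*_{\mathbf n})^{1/2}.\qquad\square$$

For an integer $m\ge1$, let $m_k=2^km$, and define

$$\kappa=m^Nb^d,\qquad t_k=1+\{b^d\min(\hat n,m_k^N)\}^{1/2},\qquad\Delta=b^{-1}\sum_{k\ge0}v(m_k)^{1/2}\,t_k .$$

The next lemma is the only place where Assumption 2.3 is used.

**Lemma 4.2** *Let Assumption 2.3 hold, and let $b=b_{\mathbf n}$ satisfy $\hat nb^d\ge c$ and $\hat nb^{d+4}\le C$. Then $m=m_{\mathbf n}$ can be chosen so that $\kappa\to0$ and $\Delta\to0$.*

**Proof.** Note that $b\to0$. Fix $\theta\in(0,1)$ and take $m=\lceil(\theta b^{-d})^{1/N}\rceil$, so that $m\to\infty$ and $\kappa\to\theta$. Since $b^d\min(\hat n,m_k^N)\ge\min(c,\theta)$,

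$$\Delta\le C_\theta\,b^{d/2-1}\sum_{k\ge0}\{v(m_k)\min(\hat n,m_k^N)\}^{1/2}.$$

If $d=1$, the right side is $o(b^{-1/2}m^{-N/2})=o(1)$.

If $d=2$, monotonicity of $v$ bounds it by $C_\theta\sum_{i\ge m/2}i^{N/2-1}v(i)^{1/2}=o(1)$.

If $d\ge3$, put $\alpha=6/(d+4)<1$. Then $\sum_km_k^{-N\alpha/2}\min(\hat n,m_k^N)^{1/2}\le C\hat n^{(1-\alpha)/2}$, so

$$\Delta=o\big((\hat nb^{d+4})^{(d-2)/(2d+8)}\big)=o(1).$$

Finally, let $\theta$ tend to zero slowly enough. $\square$

Until the end of Section 5, the hypotheses of Lemma 4.2 hold, $m$ is chosen as there, and $\mathbf n$ is so large that $b\le1$ and $\Delta\le1$. Put

$$\xi_j^{(k)}=K((x-X_j^{(k)})/b),\qquad\zeta_j=\mathrm E[\xi_j\mid\mathcal F_j^m].$$

Thus $0\le\zeta_j\le C$ and $\mathrm E\zeta_j\le Cb^d$. The variable $\zeta_j$ is independent of the family $\{\zeta_i:|i-j|>2m\}$. By Assumption 2.1,

$$\Big|K\Big(\frac{x-y}b\Big)-K\Big(\frac{x-y'}b\Big)\Big|\le C\,\frac{\|y-y'\|}b\big(1_{\{\|x-y\|\le b\}}+1_{\{\|x-y'\|\le b\}}\big). \tag{4.1}$$

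Integrating (4.1) and using conditional Jensen, we get

$$\int\mathrm E|\xi_j^{(m)}-\zeta_j|\,dx+\int\mathrm E|\xi_j-\zeta_j|\,dx\le Cb^{d-1}v(m)^{1/2}\le Cb^d\Delta . \tag{4.2}$$

**Lemma 4.3** *If $s$ has a finite positive limit, then $\mathrm EJ_{\mathbf n}\ge\mathrm EJ^*_{\mathbf n}-o(1)$ and $\mathrm EJ^*_{\mathbf n}\ge c$.*

**Proof.** Fix $x$ and $\varepsilon>0$, and let $H(y)=\{(y-s^2f(x))^2+\varepsilon^2\}^{1/2}$, so that $0\le H''\le1/\varepsilon$. In the sum $\sum_{j\in\mathcal I}\zeta_j$, replace the terms one at a time by independent copies $\zeta_j^*$.

At the step for site $j$, write the sum of the other terms as $A+B$. Here $B\ge0$ collects the unreplaced $\zeta_i$ with $0<|i-j|\le2m$, and $A$ is independent of $\zeta_j$. By convexity,

$$\begin{aligned}\mathrm E[H(A+B+\zeta_j)-H(A+B)]&\ge\mathrm E[H(A+\zeta_j)-H(A)]\\&=\mathrm E[H(A+\zeta_j^*)-H(A)]\\&\ge\mathrm E[H(A+B+\zeta^*_j)-H(A+B)]-\varepsilon^{-1}\mathrm E\zeta_j\,\mathrm EB .\end{aligned}$$

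Since $\mathrm EB\le C\kappa$, summation over $j$ gives

$$\mathrm EH\Big(\sum\zeta_j\Big)\ge\mathrm EH\Big(\sum\zeta^*_j\Big)-C\kappa s^2/\varepsilon .$$

Integrate over $\|x\|\le u$. By (4.2), passing from $\zeta$ to $\xi$ on both sides costs at most $Cs^2\Delta$. Lemma 4.1(c) then yields

$$\liminf(\mathrm EJ_{\mathbf n}-\mathrm EJ^*_{\mathbf n})\ge-C_u\varepsilon-Cu^{-1/2}.$$

Let $\varepsilon\to0$ and then $u\to\infty$. For the second claim,

$$\mathrm EJ^*_{\mathbf n}\ge\int f(x)\,\mathrm P(f^*_{\mathbf n}(x)=0)\,dx\ge(1-Cb^d)^{\hat n}\ge c.\qquad\square$$

## 5 Declustering and convex comparison

When $s\to\infty$, the approximation error (4.2) may be far larger than the stochastic error $1/s$ of the estimator. We therefore do not approximate $f_{\mathbf n}$. Instead we build a well-behaved statistic and bound its correlation with $f_{\mathbf n}$ from below.

For $j\in\mathcal I$ and $B\subset\mathbb Z^N$, define, with $0/0=0$,

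$$\eta_j=\frac{\zeta_j^2}{\sum_{i\in\mathcal I\cap B_j(2m)}\zeta_i},\qquad T(B)=\sum_{i\in\mathcal I\cap B}(\eta_i-\mathrm E\eta_i),\qquad T=T(\mathcal I).$$

The variable $\eta_j$ is $\mathcal F_j^{3m}$-measurable, and $0\le\eta_j\le\zeta_j$. Also set

$$W=\sum_{j\in\mathcal I}(\xi_j-\mathrm E\xi_j),\qquad W^0=\sum_{j\in\mathcal I}(\zeta_j-\mathrm E\zeta_j),\qquad\tau^2=\hat n\,\mathrm E\zeta_0^2 .$$

**Lemma 5.1** *Uniformly in $x$, the following hold.*

*(a) $|T(B)|\le C$ whenever $B\subset B_j(12m)$ for some $j$.*

*(b) For every $B$ and every fixed $q\ge2$, $\ \|T(B)\|_q\le C\{1+(b^d\,\#(\mathcal I\cap B))^{1/2}\}$.*

*(c) $\operatorname{Cov}(W^0,T)\ge\tau^2-C\kappa s^2$ and $\operatorname{Var}T\le\tau^2+C\kappa s^2$.*

**Proof.** If $B\subset\mathcal I$ has diameter at most $2m$, the denominator of each $\eta_j$, $j\in B$, is at least $\sum_{i\in B}\zeta_i$. Hence $\sum_{j\in B}\eta_j\le\sup K$. This proves (a).

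For (b), tile the lattice by cubes of side $m$. Colour them with a bounded number of colours, so that cubes of one colour are more than $6m$ apart. Within one colour, the sums of the $\eta_i$ over the cubes (intersected with $\mathcal I\cap B$) are independent, nonnegative and bounded, with total mean at most $Cb^d\#(\mathcal I\cap B)$. Now apply Rosenthal's (1970) inequality: for independent centered $Y_i$,

$$\mathrm E\Big|\sum Y_i\Big|^q\le C_q\Big\{\Big(\sum\mathrm EY_i^2\Big)^{q/2}+\sum\mathrm E|Y_i|^q\Big\}.$$

For (c), use the identity $\eta_j\sum_{i\in\mathcal I\cap B_j(2m)}\zeta_i=\zeta_j^2$. With $i$ and $j$ ranging over $\mathcal I$, nonnegativity gives

$$\operatorname{Cov}(W^0,T)=\sum_{|i-j|\le4m}(\mathrm E\zeta_i\eta_j-\mathrm E\zeta_i\,\mathrm E\eta_j)\ge\tau^2-C\hat nm^Nb^{2d},$$

$$\operatorname{Var}T\le\sum_{|i-j|\le2m}\mathrm E\zeta_i\eta_j+\sum_{2m<|i-j|\le6m}\mathrm E\zeta_i\zeta_j\le\tau^2+C\hat nm^Nb^{2d}.$$

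In the last sum $\zeta_i$ and $\zeta_j$ are independent. Finally, $\hat nm^Nb^{2d}=\kappa s^2$. $\square$

Let $G$ be standard normal and independent of the innovations. Our test statistic is

$$S=s^{-1}\big\{T+((\tau^2-\operatorname{Var}T)^+)^{1/2}\,G\big\}.$$

By Lemma 5.1(c), its variance $\sigma^2=\sigma^2(x)$ satisfies

$$\tau^2/s^2\le\sigma^2\le\tau^2/s^2+C\kappa . \tag{5.1}$$

**Lemma 5.2** *If $\varphi$, $\varphi'$ and $\varphi''$ are bounded, then*

$$\mathrm E[s^{-1}W^0\varphi(S)]=s^{-2}\operatorname{Cov}(W^0,T)\,\mathrm E\varphi'(S)+R_1,\qquad\mathrm E[S\varphi(S)]=\sigma^2\,\mathrm E\varphi'(S)+R_2,$$

*where $|R_1|+|R_2|\le C\|\varphi''\|_\infty/s$, uniformly in $x$.*

**Proof.** Let $Y$ be $\zeta_j$ or $\eta_j$, and put $T_j=T(B_j(6m))$ and $T_j'=T(B_j(12m))$. Both sums are bounded by Lemma 5.1(a), so Taylor's formula gives

$$\varphi(S)=\varphi(S-T_j/s)+s^{-1}T_j\,\varphi'(S-T'_j/s)+O(\|\varphi''\|_\infty s^{-2}).$$

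Now $S-T_j/s$ is independent of $Y$, and $S-T_j'/s$ is independent of $(Y,T_j)$. Moreover $\mathrm E|Y-\mathrm EY|\le Cb^d$, and $\operatorname{Cov}(Y,T_j)=\operatorname{Cov}(Y,T)=O(b^d)$. Therefore

$$\operatorname{Cov}(Y,\varphi(S))=s^{-1}\operatorname{Cov}(Y,T)\,\mathrm E\varphi'(S)+O(\|\varphi''\|_\infty b^ds^{-2}).$$

Sum over $j$ and divide by $s$. The Gaussian part of $S$ is handled by integration by parts. $\square$

The next lemma shows that dependence beyond distance $m$ cannot cancel this correlation.

**Lemma 5.3** *Let $\varphi_x$ be bounded functions, measurable in $x$, with $\|\varphi_x'\|_\infty\le L$. Then*

$$\int\big|\mathrm E[s^{-1}(W-W^0)\varphi_x(S)]\big|\,dx\le CL\Delta .$$

**Proof.** Fix $j$ and write, with convergence in $L_1(\mathrm P)$,

$$\xi_j-\zeta_j=(\xi_j^{(m)}-\zeta_j)+\sum_{k\ge0}Y_k,\qquad Y_k=\xi_j^{(m_{k+1})}-\xi_j^{(m_k)} .$$

The first term is independent of $S-T(B_j(4m))/s$. By Lemma 5.1(a) and (4.2), the integral of the absolute value of its covariance with $\varphi_x(S)$ is at most $CLs^{-1}b^d\Delta$.

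Next, let $U_k=T(B_j(m_{k+1}+3m))$. Since $Y_k$ is independent of $S-U_k/s$,

$$|\operatorname{Cov}(Y_k,\varphi_x(S))|\le Ls^{-1}\big(\mathrm E|Y_kU_k|+\mathrm E|Y_k|\,\mathrm E|U_k|\big). \tag{5.2}$$

We have $\mathrm E\|X_j^{(m_{k+1})}-X_j^{(m_k)}\|^2\le v(m_k)$. So (4.1) and Lemma 5.1(b) give

$$\int\mathrm E|Y_k|\,\mathrm E|U_k|\,dx\le Cb^{d-1}v(m_k)^{1/2}t_k .$$

The other term in (5.2) needs more care, because $Y_k$ is supported near points that depend on the same innovations as $U_k$. Let $q=d+3$, and define $M\ge0$ by

$$M^q=b^{-d}\int|U_k(x)|^q\big(1+\|x-X_j^{(m)}\|/b\big)^{-d-1}dx .$$

The part $T(B_j(4m))$ of $U_k$ is bounded, and the rest of $U_k$ is independent of $X_j^{(m)}$. Lemma 5.1(b) thus gives $\|M\|_q\le Ct_k$. For every point $y$, Jensen's inequality gives

$$b^{-d}\int_{\|x-y\|\le b}|U_k(x)|\,dx\le CM\,D(y)^{(d+1)/q},\qquad D(y)=2+\|y-X_j^{(m)}\|/b .$$

For $y=X_j^{(m_k)}$ and $y=X_j^{(m_{k+1})}$, we have $\|D(y)\|_2\le2+v(m)^{1/2}/b\le3$. Apply (4.1), and then Hölder's inequality with exponents $2$, $q$ and $2q/(d+1)$, whose reciprocals add up to one. This yields

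$$\int\mathrm E|Y_kU_k|\,dx\le Cb^{d-1}v(m_k)^{1/2}t_k .$$

Summing over $k$, we obtain $\int|\operatorname{Cov}(\xi_j-\zeta_j,\varphi_x(S))|\,dx\le CLs^{-1}b^d\Delta$. Now sum over $j$ and divide by $s$. $\square$

**Lemma 5.4** *If $s\to\infty$, then $\mathrm EJ_{\mathbf n}\ge\mathrm EJ^*_{\mathbf n}-o(1/s)$ and $\mathrm EJ^*_{\mathbf n}\ge c/s$.*

**Proof.** Put $\beta=s(\mathrm Ef_{\mathbf n}-f)(x)$, so that $s(f_{\mathbf n}-f)=W/s+\beta$. For $\varepsilon>0$, let $H(y)=\{(y+\beta)^2+\varepsilon^2\}^{1/2}$. This function is convex, $1$-Lipschitz and within $\varepsilon$ of $|y+\beta|$. Its second and third derivatives are bounded by a constant $C_\varepsilon$ that does not depend on $\beta$. By convexity,

$$\mathrm EH(W/s)\ge\mathrm EH(S)+\mathrm E[(W^0/s-S)H'(S)]+\mathrm E[s^{-1}(W-W^0)H'(S)]. \tag{5.3}$$

Since $0\le H''\le C_\varepsilon$, Lemmas 5.1(c) and 5.2 and (5.1) show that the middle term is at least $-C_\varepsilon(\kappa+1/s)$. By Lemma 5.3, the last term has $L_1(dx)$ norm at most $C_\varepsilon\Delta$.

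For the first term, let

$$\varphi(y)=-\int_0^1\mathrm EH'\big(ty+\sqrt{1-t^2}\,\sigma G\big)\,dt .$$

This function solves Stein's equation $\sigma^2\varphi'(y)-y\varphi(y)=H(y)-\mathrm EH(\sigma G)$, and $\|\varphi''\|_\infty\le C_\varepsilon$. Lemma 5.2 therefore gives $|\mathrm EH(S)-\mathrm EH(\sigma G)|\le C_\varepsilon/s$.

Let $W^*$ be the i.i.d. counterpart of $W$, and put $\sigma_*^2=b^{-d}\operatorname{Var}\xi_0$. The same argument, with $S=W^*/s$ and with $T_j=T_j'$ equal to the $j$th summand of $W^*$, gives

$$|\mathrm EH(W^*/s)-\mathrm EH(\sigma_*G)|\le C_\varepsilon/s . \tag{5.4}$$

The map $\sigma\mapsto\mathrm EH(\sigma G)$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. By (5.1),

$$(\sigma_*-\sigma)^+\le\{b^{-d}\mathrm E(\xi_0^2-\zeta_0^2)\}^{1/2}\le\{Cb^{-d}\mathrm E|\xi_0-\zeta_0|\}^{1/2}.$$

By (4.2), the integral of this bound over $\|x\|\le u$ is at most $C_u\Delta^{1/2}$. Inserting these estimates in (5.3) and using Lemma 4.1(c), we find

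$$\liminf s(\mathrm EJ_{\mathbf n}-\mathrm EJ^*_{\mathbf n})\ge-C_u\varepsilon-Cu^{-1/2}.$$

Let $\varepsilon\to0$ and then $u\to\infty$.

For the second claim, note that $\mathrm EH(\sigma_*G)\ge\mathrm E|\sigma_*G+\beta|\ge\sigma_*\mathrm E|G|$, and that $\sigma_*^2\to f\int K^2$ in $L_1$. Integrate (5.4) over a ball on which $f$ has positive mass, and take $\varepsilon$ small. $\square$

## 6 Random blocking and balanced fields

In this section $K$ satisfies Assumption 2.1, and $f$ is a Lipschitz density supported in a cube. We start from independent observations and move them slightly, so that groups of nearby sites fill the two halves of each small box equally.

The basic move is as follows. Given $M$ independent uniform points $u_1,\dots,u_M$ in $[0,1]$, let $M'$ be $\lfloor M/2\rfloor$ or $\lceil M/2\rceil$ according to a fair coin. Draw $M'$ new uniform points in $[0,\frac12]$ and $M-M'$ in $[\frac12,1]$. Replace each $u_i$ by the new point $u_i'$ of the same rank. Let $\epsilon_i=-1$ if $u_i'$ lies in the left half, and $\epsilon_i=1$ otherwise.

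**Lemma 6.1** *The signs are centered, $|\sum_i\epsilon_i|\le1$, and $\mathrm E(\sum_{i\in A}\epsilon_i)^2\le\#A$ for every $A\subset\{1,\dots,M\}$. Given the signs, the $u_i'$ are independent and uniform on their halves. Moreover, $\mathrm E\sum_i(u_i-u_i')^2\le C$, uniformly in $M$.*

**Proof.** The ranks of the $u_i$ form a uniform permutation independent of the new points. So $(u_i')$ is the new sample in uniformly random order. This gives the conditional law, and shows that the signs are exchangeable and centered. Since $\mathrm E(\sum\epsilon_i)^2\le1\le M$, their common correlation is nonpositive.

In both samples, the $i$th order statistic is within $CM^{-1/2}$ of $i/M$ in $L_2$, by the formulas for the mean and variance of uniform order statistics. This proves the last claim. $\square$

**Boxes.** Let $\mathcal Q_0$ consist of the supporting cube. Obtain $\mathcal Q_{\ell+1}$ from $\mathcal Q_\ell$ by halving every box, taking the coordinate directions in cyclic order. The $2^\ell$ boxes of *generation* $\ell$ have diameter of order $h_\ell=2^{-\ell/d}$.

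Let $\underline f_\ell=\inf_Qf$ on each $Q\in\mathcal Q_\ell$, let $\underline f_{-1}=0$, and put $p_Q=\int_Q(\underline f_\ell-\underline f_{\ell-1})$ for $Q\in\mathcal Q_\ell$. Then

$$f=\sum_Qp_Q\frac{1_Q}{\operatorname{vol}Q}\quad\text{a.e.},\qquad0\le p_Q\le Ch_\ell\operatorname{vol}Q\quad(Q\in\mathcal Q_\ell). \tag{6.1}$$

Each site $j$ independently draws a *home box* $R_j$ with law $(p_Q)$, and a point uniform in $R_j$. Let $L_j$ be the generation of $R_j$.

**Rounds.** The points are moved in rounds $t=1,2,\dots$. Round $t$ has a generation $\ell_t$, a radius $r_t\ge1$ and an intensity $\rho_t\in(0,1]$. We require that $\ell_t$ be nondecreasing and unbounded, and that $\inf_tr_{t+1}/r_t>1$. Round $t$ has three steps.

1. Each site independently becomes a *hub* with probability $\rho_t$.
2. Each site that has not joined a hub in an earlier round of the same generation joins the nearest hub of round $t$ within distance $r_t$, if there is one. Ties are broken lexicographically.
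3. A *class* consists of the sites with $L_j\le\ell_t$ that joined a given hub and whose points lie in a given box $Q\in\mathcal Q_{\ell_t}$. In each class we apply the basic move, rescaled, to the coordinate along which $Q$ is to be halved. The auxiliary random variables for this move are stored at the hub.

A move in generation $\ell$ keeps each point in its box of that generation. Hence the point at site $j$ converges to a limit $X_j$. Every site uses countably many independent random variables, which can be encoded in one uniform innovation. The rules commute with shifts, so the field has the form (1.1).

Let $Q_{j\ell}$ be the box of generation $\max(\ell,L_j)$ that contains the point of site $j$ after all rounds of generations less than $\ell$. Let $\mathcal G_\ell$ be generated by the hubs of all rounds, the home boxes, and the boxes $Q_{j\ell}$, $j\in\mathbb Z^N$. These $\sigma$-fields increase with $\ell$.

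We claim that, given $\mathcal G_\ell$, the points at that stage are independent and uniform on the $Q_{j\ell}$. This is clear for $\ell=0$. The classes of generation $\ell$ are disjoint and $\mathcal G_\ell$-measurable, and sites outside them do not move. Lemma 6.1 therefore carries the claim from $\ell$ to $\ell+1$.

In particular, each site with $L_j\le\ell$ passes to either half of $Q_{j\ell}$ with conditional probability $1/2$. Consequently $X_j$ is uniform on $Q_{j\ell}$ given $\mathcal G_\ell$. By (6.1), $X_j$ has density $f$, even conditionally on the hubs.

**Lemma 6.2** *Let $\psi(r)=r^{-a}$ with $a>0$, or $\psi(r)=r^{-N}/\log(2+r)$. If $\rho_t2^{\ell_t(1-2/d)}=O(\psi(r_t))$, then $v(k)=O(\psi(k))$.*

**Proof.** By stationarity, the mean squared move of site $0$ in round $t$ equals the expected sum of the squared moves of the sites that join a hub at $0$. Site $0$ is a hub with probability $\rho_t$, and then has at most $2^{\ell_t}$ classes. By Lemma 6.1, each class contributes at most $Ch_{\ell_t}^2$. So the mean squared move is $O(\psi(r_t))$.

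The class of site $j$ in round $t$ lies in $B_j(2r_t)$. It is determined by the hubs in $B_j(3r_t)$, together with the home boxes and current points in $B_j(2r_t)$. By induction, the point of site $j$ after round $t$ depends only on innovations within distance $\bar r_t=3(r_1+\dots+r_t)\le Cr_t$.

Given $k$, let $t$ be the first round with $\bar r_t>k$. The point of site $0$ before that round is $\mathcal F_0^k$-measurable. Hence

$$v(k)^{1/2}\le C\sum_{t'\ge t}\psi(r_{t'})^{1/2}\le C\psi(r_t)^{1/2}\le C\psi(k)^{1/2}.\qquad\square$$

For each generation $\ell$, define

$$\omega_\ell=\min\Big(\frac b{h_\ell},\frac{h_\ell}b\Big),\qquad\pi_\ell=\min\Big\{1,\ \exp\Big(-\sum_{t:\ell_t=\ell}\rho_tr_t^N\Big)+\sum_{t:\ell_t=\ell}\big(2^\ell\rho_t+r_t\hat n^{-1/N}\big)\Big\}.$$

**Lemma 6.3** *For $b\le1/2$,*

$$\mathrm E\int|f_{\mathbf n}-\mathrm Ef_{\mathbf n}|\le C\Big(\frac\Pi{\hat nb^d}\Big)^{1/2},\qquad\Pi=b\log\frac1b+\sum_{\ell\ge0}\omega_\ell\pi_\ell,$$

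*where $C$ does not depend on the parameters of the rounds.*

**Proof.** Fix $x$. Let $\phi(y)=K((x-y)/b)$, and let $\bar\phi(Q)$ be its average over $Q$. The martingale $\sum_{j\in\mathcal I}\bar\phi(Q_{j\ell})$, $\ell\ge0$, converges boundedly to $\sum_{j\in\mathcal I}\phi(X_j)$. We bound the variances of its initial value and of its increments. First,

$$\sum_{Q\in\mathcal Q_\ell}\bar\phi(Q)^2\operatorname{vol}Q\le\max_{Q\in\mathcal Q_\ell}\bar\phi(Q)\int\phi\le Cb^d\min(1,b/h_\ell). \tag{6.2}$$

The initial value is a sum of independent terms $\bar\phi(R_j)$. By (6.1) and (6.2), its variance is at most

$$C\hat nb^d\sum_\ell\min(h_\ell,b)\le C\hat nb^d\cdot b\log(1/b).$$

The increment from $\ell$ to $\ell+1$ is $\sum_{Q\in\mathcal Q_\ell}\gamma_Q\Sigma_Q$. Here $\gamma_Q$ is half the difference between the averages of $\phi$ on the two halves of $Q$. The variable $\Sigma_Q$ is the sum of the signs indicating the half chosen, over the sites $j\in\mathcal I$ with $L_j\le\ell$ and $Q_{j\ell}=Q$.

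We have $|\gamma_Q|\le\bar\phi(Q)$ and $|\gamma_Q|\le Ch_\ell/b$. If $h_\ell\le b$, the boxes with $\gamma_Q\neq0$ have total volume at most $Cb^d$. Together with (6.2), this gives

$$\sum_{Q\in\mathcal Q_\ell}\gamma_Q^2\operatorname{vol}Q\le Cb^d\omega_\ell . \tag{6.3}$$

Given $\mathcal G_\ell$, the contributions of distinct classes, and of sites in no class, are independent and centered. So the $\Sigma_Q$ are orthogonal. A given site contributes to $\Sigma_Q$ with probability at most $C\operatorname{vol}Q$, even conditionally on the hubs. By Lemma 6.1, it follows that $\mathrm E\Sigma_Q^2\le C\hat n\operatorname{vol}Q$.

For a finer bound, split the contributions to $\mathrm E\Sigma_Q^2$ into three kinds. The sums below run over the rounds of generation $\ell$.

- A class whose hub, of round $t$, is farther than $r_t$ from the complement of $\mathcal I$ lies inside $\mathcal I$, and contributes at most $1$. The expected number of such hubs is at most $\hat n\sum\rho_t$.
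- Sites of $\mathcal I$ in other classes lie within $2r_t$ of the complement of $\mathcal I$. At most $C\hat n\sum r_t\hat n^{-1/N}$ sites are so placed.
- A site joins no hub with probability at most $\exp(-\sum\rho_tr_t^N)$.

By Lemma 6.1, each site of the last two kinds accounts for at most $C\operatorname{vol}Q$. Since $\operatorname{vol}Q\asymp2^{-\ell}$, we obtain $\mathrm E\Sigma_Q^2\le C\hat n\pi_\ell\operatorname{vol}Q$.

With (6.3), this shows that $\operatorname{Var}f_{\mathbf n}(x)\le C\Pi/(\hat nb^d)$ for every $x$. The estimator vanishes outside a fixed compact set, and the lemma follows. $\square$

## 7 Proofs of the main results

**Proof of Theorem 2.1.** Take any sequence of rectangles with $\mathbf n\to\infty$ and any bandwidths. It suffices to find a subsequence along which $\liminf\mathrm EJ_{\mathbf n}/\mathrm EJ_{\mathbf n}^*\ge1$ and $\hat n^{2/(d+4)}\mathrm EJ_{\mathbf n}$ is bounded away from zero. Along some subsequence, one of four cases occurs.

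(a) $\hat nb^{d+4}\to\infty$. By Jensen's inequality, $\mathrm EJ_{\mathbf n}\ge\int|\mathrm Ef_{\mathbf n}-f|$. By Lemma 4.1, this integral is at least $cb_1^2$, and it differs from $\mathrm EJ^*_{\mathbf n}$ by $O((\hat nb_1^d)^{-1/2})=o(b_1^2)$. Both claims follow.

(b) $\hat nb^{d+4}=O(1)$ and $s\to\infty$. Apply Lemma 5.4, noting that $1/s\ge c\hat n^{-2/(d+4)}$.

(c) $s$ has a finite positive limit. Apply Lemma 4.3.

(d) $s\to0$. The support of $f_{\mathbf n}$ has volume at most $Cs^2$, and $f$ is bounded. Hence $J_{\mathbf n}=2\int(f-f_{\mathbf n})^+\ge2-Cs^2$, whereas $J^*_{\mathbf n}\le2$. $\square$

**Proof of Theorem 2.2.** We use the fields of Section 6, with $b=\gamma\hat n^{-1/(d+4)}$ and $\gamma\le1$. Since $K$ is centered and $f$ is $C^2$ with compact support, the $L_1$ norm of the bias is at most $Cb^2$. Lemma 6.3 gives, for large $\mathbf n$,

$$\hat n^{2/(d+4)}\,\mathrm EJ_{\mathbf n}(b)\le C\gamma^2+C\gamma^{-d/2}\Pi^{1/2}. \tag{7.1}$$

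(i) Use one round in each generation $\ell\ge1$, with

$$r_\ell^N=2^{\lambda\ell},\qquad\rho_\ell=2^{-\mu\ell},\qquad1<\mu<\lambda<(d+4)/d .$$

By Lemma 6.2, $v(k)=O(k^{-a'})$ with $a'=N(\mu-1+2/d)/\lambda$. As $\mu$ and $\lambda$ both tend to $1$, $a'$ tends to $2N/d$. As both tend to $(d+4)/d$, it tends to $6N/(d+4)$. We can therefore fix $\mu$ and $\lambda$ with $a'\ge a$.

Choose $\nu\in(0,1)$ with $d\lambda(1+\nu)^2<d+4$, and let $\gamma=\hat n^{-\delta'}$ with $0<\delta'\le\nu/(d+4)$. The generations with $h_\ell\notin[b^{1+\nu},b^{1-\nu}]$ contribute at most $Cb^\nu$ to $\Pi$. For the others,

$$\pi_\ell\le\exp(-2^{(\lambda-\mu)\ell})+2^{-(\mu-1)\ell}+(2^{\lambda\ell}/\hat n)^{1/N},$$

where $2^\ell\ge\hat n^{d(1-\nu)/(d+4)}$ and $2^{\lambda\ell}\le\hat n^{d\lambda(1+\nu)^2/(d+4)}$. Since $\sum_\ell\omega_\ell\le C$, we get $\Pi\le C\hat n^{-c_0}$ for some $c_0>0$ that does not depend on $\delta'$. Taking $\delta'<c_0/d$ in (7.1) proves (i).

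For (ii) and (iii), fix $\gamma$ so that the first term in (7.1) is at most $\varepsilon/2$. Call a generation *relevant* for $\mathbf n$ if $2^{-A}\le h_\ell/b\le2^A$. The other generations contribute at most $C2^{-A}$ to $\Pi$, which is as small as we wish for a large fixed $A$. It remains to make $\pi_\ell$ small for the relevant generations. These satisfy $2^\ell\asymp\hat n^{d/(d+4)}$, with constants depending on $A$ and $\gamma$. Let $B$ be a further large constant.

(ii) Use one round in each sufficiently large generation.

If $d=1$, take $r_\ell^N=B^22^\ell$ and $\rho_\ell=2^{-\ell}/B$. Lemma 6.2 gives $v(k)=O(k^{-2N})$. In the relevant generations, $\pi_\ell\le e^{-B}+1/B+o(1)$.

If $d\ge2$, take $r_\ell^N=2^{\ell(d+4)/d}/B$ and $\rho_\ell=B/r_\ell^N$. Then $\rho_\ell2^{\ell(1-2/d)}\asymp r_\ell^{-6N/(d+4)}$, so $v(k)=O(k^{-a^*})$. In the relevant generations, $\pi_\ell\le e^{-B}+C_{A,\gamma}B^{-1/N}+o(1)$.

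In both cases, a large $B$ proves (ii).

(iii) Let $d=2$. Take a sequence of large cubes, each having at least the square of the number of sites of its predecessor. For each cube there are at most $4A+1$ relevant generations, and they satisfy $2^\ell\asymp\hat n^{1/3}$.

As radii, use the powers of two with $\hat n^{1/2}\le r^N\le\hat n^{2/3}$. Their number is of order $\log\hat n$. Allot them in increasing order to the relevant generations, giving $M\asymp\log\hat n$ rounds to each, and put $\rho_t=B/(Mr_t^N)$. Generations that are relevant for none of the cubes get no round. The radii and generations used for different cubes do not overlap, so this is an admissible sequence of rounds.

We have $\rho_t=O(r_t^{-N}/\log r_t)$, so Lemma 6.2 gives $v(k)=O(k^{-N}/\log k)$. Along the chosen cubes, the relevant generations satisfy

$$\pi_\ell\le e^{-B}+O(\hat n^{-1/6})+O(\hat n^{-1/(3N)}).$$

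A large $B$ proves (iii). $\square$

**Proof of Corollary 2.3.** For the stated values of $a$, the condition $v(k)=o(k^{-a})$ implies Assumption 2.3, and Theorem 2.1 applies.

Conversely, Theorem 2.1 applied to an i.i.d. field gives $\inf_b\mathrm EJ^*_{\mathbf n}(b)\ge c\hat n^{-2/(d+4)}$ for large $\mathbf n$. If $a<a^*$, Theorem 2.2(i), used with an exponent strictly between $a$ and $a^*$, provides a field that violates (2.1). If $d=2$ and $a=a^*$, Theorem 2.2(iii) with $\varepsilon<c$ provides one. $\square$
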